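\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Short proofs of maximum likelihood and asymptotic normality
for discrete data subject to random left-truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lifetimes of securitized contracts are discrete, bounded, and left-truncated.
For such data, Lautier, Pozdnyakov, and Yan showed that the empirical hazard
and reverse hazard rates jointly maximize the likelihood, and that each of the
two vectors is asymptotically normal with a diagonal covariance matrix. Short,
self-contained proofs of both results are obtained here by viewing the risk
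sets as overlapping rectangles. Counting the overlap of consecutive rectangles
in two ways shows that the fitted and empirical distributions have the same
marginals. Maximum likelihood then follows from $\log t\le t-1$, without
differentiating or factorizing the likelihood. Independence within a rectangle
gives the diagonal covariance. The same arguments yield uniqueness of the
maximizer and the joint limit of the two vectors, and they permit values that
never occur in the sample.

\medskip
\noindent\textbf{\textit{Keywords:}} product-limit estimator,
quasi-independence, reverse hazard rate, risk set
\end{abstract}

\section{Introduction}\label{sec:intro}

An investor in a pool of automobile leases sees only the contracts that were
still active when the pool was formed. Their ages are counted in months and
have a fixed upper bound. These features led \citet{lpy2021} to study random
left-truncation on a finite set of integers.

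In symbols, a lifetime $X\in\{\Delta+1,\ldots,\omega\}$ and a truncation time
$Y\in\{\Delta+1,\ldots,\Delta+m\}$ are independent, with $\Delta+m\le\omega$.
The data are $n$ independent draws from the distribution of $(X,Y)$ given
$Y\le X$. The hazard rate of $X$ and the reverse hazard rate of $Y$ are
estimated by ratios of observed frequencies, following \citet{lynden1971} and
\citet{woodroofe1985}. \citet{lpy2021} name two main results. Their
Theorem~2.1 says that these ratios together form a maximum likelihood estimate
(MLE). Their Theorems~3.1 and~3.2 say that each vector of ratios is
asymptotically normal with independent components.

Their proof of the MLE property examines the boundary of the parameter space
and then solves the coupled score equations by induction, once in each
direction of time. Two other routes are known. The first changes parameters,
splits the likelihood into a conditional and a marginal part, rewrites the
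conditional part as a product of binomial terms, and maximizes the factors
separately \citep[see][]{keiding1990,wang1991,mandel2007}. It needs an
inversion or a time reversal to identify the estimate for $Y$. The second
treats the data as a contingency table with structural zeros. It sums an
explicit formula for the fitted table in order to check the criterion of
\citet{birch1963} that fitted and observed marginals agree
\citep[see][]{coons2021}. For asymptotic normality, \citet{lpy2021} expand
each covariance into four expectations and show, case by case, that the
off-diagonal terms cancel.

Our contribution is a shorter derivation of both results. For the MLE we keep
Birch's idea of matching marginals, but we never sum the fitted table. The
fitted and empirical distributions have the same rates by construction, and a
one-line identity shows that the rates determine the marginals. This treats
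$X$ and $Y$ at once and leaves the likelihood in its original form. For
asymptotic normality, the off-diagonal covariances vanish by independence
within a risk set, so there are no terms to cancel. The only limit theorems
used are the law of large numbers, the central limit theorem (CLT) for
independent and identically distributed (i.i.d.) vectors, and Slutsky's
theorem.

Section~\ref{sec:est} derives the two facts on which everything rests and
states the MLE theorem. Section~\ref{sec:asym} states the limit theorem.
Section~\ref{sec:app} gives two illustrations, and Section~\ref{sec:disc}
concludes. Appendix~\ref{sec:lit} credits the earlier ideas we use, and
Appendix~\ref{sec:proofs} contains the proofs.

\section{Estimation}\label{sec:est}

We first fix the model. We then attach rates to an arbitrary distribution on
the sample space, so that the true, empirical, and fitted distributions can be
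handled with one notation. The estimators and the MLE theorem follow.

\subsection{Preliminaries}

Shifting time, we take $\Delta=0$. Let $f$ and $g$ be the probability mass
functions (pmfs) of $X$ and $Y$, and let $\alpha=\Pr(Y\le X)$. The model
consists of all pairs $(f,g)$ with $\alpha>0$. An observation has pmf
\begin{equation}\label{eq:h}
h(u,v)=\frac{f(u)g(v)}{\alpha}
\quad\text{on}\quad
A=\{(u,v)\in\mathbb{N}^2: 1\le v\le u\le\omega,\ v\le m\}.
\end{equation}
The hazard and reverse hazard rates are
\[
\lambda(k)=\Pr(X=k\mid X\ge k),\qquad \beta(k)=\Pr(Y=k\mid Y\le k),
\]
so that $\beta(k)=0$ for $k>m$. Conversely, any
$\bm\Lambda=(\lambda(1),\ldots,\lambda(\omega))^\top$ and
$\mathbf B=(\beta(1),\ldots,\beta(m))^\top$ with entries in $[0,1]$ and
$\lambda(\omega)=\beta(1)=1$ define pmfs
\begin{equation}\label{eq:param}
f(u)=\lambda(u)\prod_{k<u}[1-\lambda(k)],\qquad
g(v)=\beta(v)\prod_{v<k\le m}[1-\beta(k)].
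\end{equation}
By telescoping, the two products equal $\Pr(X\ge u)$ and $\Pr(Y\le v)$. Every
pair $(f,g)$ has this form. When $f(\omega)g(1)>0$, the products are positive,
so $\bm\Lambda$ and $\mathbf B$ are exactly the hazard and reverse hazard
rates of the pair.

\subsection{Recovery}

For $1\le k\le\omega$, the risk set at time $k$ is the rectangle
\[
R_k=\{(u,v)\in A: v\le k\le u\}
=\{k,\ldots,\omega\}\times\{1,\ldots,\min(k,m)\}.
\]
It contains the corner $(\omega,1)$ and every point of $A$ with $u=k$ or
$v=k$. Let $p$ be any pmf on $A$ that gives positive mass to each $R_k$.
Define the \emph{rates} of $p$ by
\begin{equation}\label{eq:rates}
\lambda_p(k)=\frac{p(u=k)}{p(R_k)},\qquad
\beta_p(k)=\frac{p(v=k)}{p(R_k)}.
\end{equation}

We need two facts. The first concerns a model pmf $h$ with $f(\omega)g(1)>0$.
On the product set $R_k$, it is proportional to $f(u)g(v)$. Hence,
\emph{given $R_k$, the two coordinates are independent}, with the
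distributions of $X$ given $X\ge k$ and of $Y$ given $Y\le k$. In particular,
\begin{equation}\label{eq:recover}
\lambda_h=\lambda,\qquad \beta_h=\beta.
\end{equation}

The second holds for every $p$ as above. The overlap $R_k\cap R_{k+1}$ is
$R_k$ without the points $u=k$. It is also $R_{k+1}$ without the points
$v=k+1$. Therefore
\begin{equation}\label{eq:balance}
p(R_k)[1-\lambda_p(k)]=p(R_k\cap R_{k+1})=p(R_{k+1})[1-\beta_p(k+1)],
\qquad 1\le k<\omega.
\end{equation}

\subsection{Estimators}

Let $p_n$ be the empirical pmf of the sample $\{(X_i,Y_i)\}_{1\le i\le n}$,
and write $\hat C_n(k)=p_n(R_k)$. The estimators are the rates of $p_n$,
\[
\hat\lambda_n(k)=\frac{\frac1n\sum_{i}\one_{X_i=k}}{\hat C_n(k)},\qquad
\hat\beta_n(k)=\frac{\frac1n\sum_{i}\one_{Y_i=k}}{\hat C_n(k)}.
\]
Collect them as
$\hat{\bm\Lambda}_n=(\hat\lambda_n(1),\ldots,\hat\lambda_n(\omega))^\top$ and
$\hat{\mathbf B}_n=(\hat\beta_n(1),\ldots,\hat\beta_n(m))^\top$. Since
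$R_\omega=\{u=\omega\}$ and $R_1=\{v=1\}$, we have
$\hat\lambda_n(\omega)=\hat\beta_n(1)=1$. Thus \eqref{eq:param} gives fitted
pmfs $\hat f$ and $\hat g$. Let $\hat\alpha$ be the corresponding value of
$\alpha$. The likelihood of a model pmf $h$ is $L(h)=\prod_i h(X_i,Y_i)$.

\begin{theorem}[Maximum Likelihood]\label{thm:mle}
Suppose $\hat C_n(k)>0$ for $1\le k\le\omega$, so that the estimators are
defined.
\begin{enumerate}
\item[(i)] We have $\hat\alpha>0$ if and only if $p_n(R_k\cap R_{k+1})>0$ for
all $k<\omega$. In that case $(\hat{\bm\Lambda}_n,\hat{\mathbf B}_n)$ is the
unique MLE of $(\bm\Lambda,\mathbf B)$.
\item[(ii)] If $\hat\alpha=0$, then $(\hat{\bm\Lambda}_n,\hat{\mathbf B}_n)$ is
a limit of parameter values with $\alpha>0$ along which $L$ tends to its
supremum.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Outline]
By \eqref{eq:recover}, the fitted pmf $\hat h$ has the same rates as $p_n$. By
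\eqref{eq:balance}, it then has the same marginals. Since $\log(h/\hat h)$ is
a function of $u$ plus a function of $v$, its mean under $p_n$ equals its mean
under $\hat h$, which is at most zero. Part~(ii) follows by applying part~(i)
to an enlarged sample. The details are in Appendix~\ref{sec:pf_mle}.
\end{proof}

Theorem~2.1 of \citet{lpy2021} assumes that every possible value of $X$ and of
$Y$ occurs in the sample, which implies our hypothesis. Under that assumption
the pmfs $\hat f$ and $\hat g$ in part~(i) are strictly positive, so they also
give the maximum over the open parameter space used in that paper.

\begin{remark}
\citet{lpy2021} impose $\alpha>0$ within their proof. When $\hat\alpha=0$, the
likelihood is undefined at the estimate, and their statement has to be read in
a limiting sense such as~(ii). For example, let $m=\omega=2$ and take the
sample $\{(1,1),(2,2)\}$, in which every value occurs. If $L(h)>0$, then
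$h(2,1)>0$, and so $L(h)=h(1,1)h(2,2)<1/4$. Yet $L(h)\to1/4$ as
$f(2)=g(1)\to0$. No maximizer exists for this sample.
\end{remark}

\section{Asymptotic Results}\label{sec:asym}

Now let the sample be i.i.d.\ from a fixed model pmf $h_*$ with
$f(\omega)g(1)>0$. This is part of the standing assumption of \citet{lpy2021}.
In their notation, $h_*$ has marginals $f_*$ and $g_*$, and
\[
C(k)=h_*(R_k),\qquad c(j,k)=h_*(R_j\cap R_k).
\]
The corner $(\omega,1)$ is observed with probability
$1-[1-h_*(\omega,1)]^n\to1$. On that event all the estimators are defined and
Theorem~\ref{thm:mle}(i) applies. An estimator with a zero denominator may
therefore be given any value.

\begin{theorem}[$\hat{\bm\Lambda}_n$ and $\hat{\mathbf B}_n$ Asymptotic
Normality]\label{thm:clt}
As $n\to\infty$,
\[
\sqrt n\begin{pmatrix}\hat{\bm\Lambda}_n-\bm\Lambda\\
\hat{\mathbf B}_n-\mathbf B\end{pmatrix}
\overset{\mathcal L}{\longrightarrow}
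N\left(\mathbf 0,\begin{pmatrix}\bm\Sigma_f&\bm\Gamma\\
\bm\Gamma^\top&\bm\Sigma_g\end{pmatrix}\right),
\]
where
\[
\bm\Sigma_f=\operatorname{diag}
\left(\frac{\lambda(k)[1-\lambda(k)]}{C(k)}\right)_{1\le k\le\omega},\qquad
\bm\Sigma_g=\operatorname{diag}
\left(\frac{\beta(k)[1-\beta(k)]}{C(k)}\right)_{1\le k\le m},
\]
and $\Gamma_{jk}=\one_{j<k}\,\lambda(j)\beta(k)c(j,k)/[C(j)C(k)]$. In
particular, the components of $\hat{\bm\Lambda}_n$ are asymptotically
independent, as are those of $\hat{\mathbf B}_n$.
\end{theorem}

\begin{remark}
By \eqref{eq:recover} and \eqref{eq:balance}, for $k<\omega$ and $k>1$,
respectively,
\[
\frac{\lambda(k)[1-\lambda(k)]}{C(k)}=\frac{f_*(k)c(k,k+1)}{C(k)^3},\qquad
\frac{\beta(k)[1-\beta(k)]}{C(k)}=\frac{g_*(k)c(k-1,k)}{C(k)^3}.
\]
The two remaining variances are zero because $\lambda(\omega)=\beta(1)=1$.
Hence $\bm\Sigma_f$ and $\bm\Sigma_g$ are the matrices in Theorems~3.1 and~3.2
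of \citet{lpy2021}.
\end{remark}

\section{Application}\label{sec:app}

A small sample shows the mechanism. Let $m=2$ and $\omega=3$, and suppose the
points $(1,1)$, $(2,1)$, $(3,1)$, $(2,2)$, $(3,2)$ occur $2,1,3,3,1$ times. The
risk sets contain $6,8,4$ observations, so
$\hat{\bm\Lambda}_n=(1/3,1/2,1)^\top$ and $\hat{\mathbf B}_n=(1,1/2)^\top$.
Both $\hat f$ and $\hat g$ are uniform, and the fitted counts are $2,2,2,2,2$.
The observed and fitted tables differ, but each has totals $(2,4,4)$ for $X$
and $(6,4)$ for $Y$.

The weaker hypothesis of Theorem~\ref{thm:mle} matters for the Mercedes-Benz
2017-A leases analyzed by \citet[Table~2]{lpy2021}, whose ages run from $4$ to
$37$. No termination is recorded at ages $4$--$7$, $9$, $10$, or $36$, so the
assumption that every value occurs fails. However, the table shows entries at
age $4$ and $\hat\lambda_n(k)<1$ for all $k<37$. Applying the first equality in
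\eqref{eq:balance} successively from age $4$ shows that every risk set and
every consecutive overlap is occupied. The estimates reported there are
therefore the unique MLE for the sample as it was coded.

\section{Discussion}\label{sec:disc}

Both theorems come from the way the rectangles $R_k$ cover $A$. The product
form of the model on each rectangle identifies the rates and makes the
estimation errors orthogonal. The overlaps, which involve no model assumption,
carry equality of rates over to equality of marginals. The argument is specific
to the unrestricted model. If $f$ or $g$ is confined to a parametric family,
then the empirical rates need not be parameter values, and the likelihood must
be maximized by other means.

\appendix

\section{Literature Review}\label{sec:lit}

We list the closest earlier work, roughly in order of appearance. None of it is
assumed in Appendix~\ref{sec:proofs}.

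The principle that a log-linear distribution with the observed sufficient
marginals maximizes the likelihood is due to \citet{birch1963}. Display
\eqref{eq:gibbs} below is the standard proof of that principle through Gibbs'
inequality. Model \eqref{eq:h} is a case of quasi-independence, studied by
\citet{goodman1968}, and explicit estimates for tables of special shapes are
collected in \citet[Chapter~5]{bishop1975}.

The product-limit estimator for truncated data originates with
\citet{lynden1971} and was analyzed by \citet{woodroofe1985}, whose inversion
formula contains \eqref{eq:recover}. \citet{keiding1990} reparametrize the
model as a Markov process and obtain maximum likelihood and asymptotic normality
from the theory of \citet{aalen1978}. They also point out the difficulty caused
by empty inner risk sets, which is our case $\hat\alpha=0$. The functions $Z_k$
and $W_k$ below are the discrete martingale increments familiar from that
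theory, in forward and reversed time, although we need no martingale results.
For the split into conditional and marginal likelihoods, see \citet{wang1991}
and the account in \citet{mandel2007}.

\citet{he1998} give a simple representation of the estimated truncation
probability for arbitrary distributions. In the present setting it amounts to
the identity $\hat h(R_k)=\hat C_n(k)$, which we obtain from
\eqref{eq:balance}. \citet{stute2008} prove a CLT for integrals of the
product-limit estimator without assuming continuity. \citet{coons2021}
determine all two-way quasi-independence models with a rational MLE and verify
Birch's criterion for an explicit formula. Their class of tables is far larger
than the trapezoids considered here.

Finally, the statements we reprove and the linearization \eqref{eq:linear} are
those of \citet{lpy2021}, and \citet{lpy2022} extend the limit theorem to
right-censored data. What we offer is the short route through these ideas, with
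no claim of priority for the individual ingredients.

\section{Complete Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:mle}}\label{sec:pf_mle}

\begin{proof}[Proof of (i)]
If $p_n(R_k\cap R_{k+1})=0$ for some $k$, then \eqref{eq:balance} gives
$\hat\lambda_n(k)=\hat\beta_n(k+1)=1$. Under the fitted pmfs we then have
$X\le k<Y$, so $\hat\alpha=0$. Otherwise \eqref{eq:balance} gives
$\hat\lambda_n(k)<1$ and $\hat\beta_n(k+1)<1$ for all $k<\omega$, so
$\hat\alpha\ge\hat f(\omega)\hat g(1)>0$. Assume the latter, and let $\hat h$
be the pmf \eqref{eq:h} built from $\hat f$ and $\hat g$.

By \eqref{eq:recover}, $\hat h$ and $p_n$ have the same rates. So
\eqref{eq:balance} gives
\[
\frac{\hat h(R_{k+1})}{\hat h(R_k)}
=\frac{1-\hat\lambda_n(k)}{1-\hat\beta_n(k+1)}
=\frac{p_n(R_{k+1})}{p_n(R_k)},
\]
that is, $\hat h(R_k)=\kappa\,p_n(R_k)$ for a constant $\kappa$. Multiplying by
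the common rates \eqref{eq:rates} shows that both marginals of $\hat h$ are
$\kappa$ times those of $p_n$. Marginals sum to one, so $\kappa=1$ and the
marginals agree.

Let $D$ be the set of $(u,v)\in A$ such that $u$ is among the $X_i$ and $v$ is
among the $Y_i$. As the marginals agree, both $p_n$ and $\hat h$ are
concentrated on $D$, and $\hat f(u)\hat g(v)>0$ there. Let $h$ be any model pmf
with $L(h)>0$. Then $f(u)g(v)>0$ on $D$ as well, so on $D$ the function
$\log(h/\hat h)$ is finite and of the form $a(u)+b(v)$. Its mean depends only
on the marginals. Using $\log t\le t-1$, we obtain
\begin{equation}\label{eq:gibbs}
\frac1n\log\frac{L(h)}{L(\hat h)}
=\sum_D p_n\log\frac{h}{\hat h}
=\sum_D \hat h\log\frac{h}{\hat h}
\le\sum_D(h-\hat h)\le0.
\end{equation}
Equality forces $h=\hat h$ on $D$, and hence on $A$. In that case
$h(\omega,1)>0$, and \eqref{eq:recover} gives
$(\bm\Lambda,\mathbf B)=(\hat{\bm\Lambda}_n,\hat{\mathbf B}_n)$.
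\end{proof}

\begin{proof}[Proof of (ii)]
Form a new sample from $r$ copies of the data and one extra point $(\omega,1)$.
Its empirical pmf tends to $p_n$ as $r\to\infty$, so its rates tend to
$(\hat{\bm\Lambda}_n,\hat{\mathbf B}_n)$. The extra point lies in every
rectangle, so part~(i) applies to the new sample. Its fitted pmf $h_r$ thus
satisfies, for every model pmf $h$,
\[
L(h_r)^r\ge L(h_r)^r\,h_r(\omega,1)\ge L(h)^r\,h(\omega,1).
\]
Since $\hat C_n(\omega)$ and $\hat C_n(1)$ are positive, the values $X=\omega$
and $Y=1$ both occur in the data. Hence $L(h)>0$ implies $h(\omega,1)>0$.
Taking $r$th roots gives $\liminf_r L(h_r)\ge L(h)$ for every $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
Define functions on $A$ by
\[
Z_k=\one_{R_k}\,[\one_{u=k}-\lambda(k)],\qquad
W_k=\one_{R_k}\,[\one_{v=k}-\beta(k)].
\]
Whenever $\hat C_n(k)>0$,
\begin{equation}\label{eq:linear}
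\hat\lambda_n(k)-\lambda(k)=\frac{\frac1n\sum_i Z_k(X_i,Y_i)}{\hat C_n(k)},
\qquad
\hat\beta_n(k)-\beta(k)=\frac{\frac1n\sum_i W_k(X_i,Y_i)}{\hat C_n(k)}.
\end{equation}
Take expectations under $h_*$. The function $Z_k$ vanishes off $R_k$, and given
$R_k$ it is a centered Bernoulli variable independent of $v$. It therefore has
mean zero and variance $C(k)\lambda(k)[1-\lambda(k)]$, and it is orthogonal to
every function that depends only on $v$ within $R_k$. For $j<k$, one such
function is $Z_j$, which equals $-\lambda(j)\one_{v\le j}$ on $R_k$. So
$\E[Z_jZ_k]=0$.

In the same way, $W_j$ has mean zero and variance $C(j)\beta(j)[1-\beta(j)]$,
and it is orthogonal to every function that depends only on $u$ within $R_j$.
For $j<k$, we have $W_k=-\beta(k)\one_{u\ge k}$ on $R_j$. So $\E[W_jW_k]=0$.

The mixed moments are needed only for $\bm\Gamma$. If $j\ge k$, then $W_k$
depends only on $v$ within $R_j$, so $\E[Z_jW_k]=0$. If $j<k$, then
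$Z_jW_k=\lambda(j)\beta(k)\one_{R_j\cap R_k}$, which has mean
$\lambda(j)\beta(k)c(j,k)$.

The numerators in \eqref{eq:linear} form an average of bounded, centered,
i.i.d.\ vectors with these covariances, so the multivariate CLT applies to
them. By the law of large numbers, $\hat C_n(k)\to C(k)>0$ in probability.
Slutsky's theorem gives the stated limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aalen and Johansen(1978)]{aalen1978}
O.~O. Aalen and S.~Johansen (1978).
``An empirical transition matrix for non-homogeneous Markov chains based on
censored observations.''
\emph{Scandinavian Journal of Statistics} \textbf{5}, 141--150.

\bibitem[Birch(1963)]{birch1963}
M.~W. Birch (1963).
``Maximum likelihood in three-way contingency tables.''
\emph{Journal of the Royal Statistical Society, Series B} \textbf{25},
220--233.

\bibitem[Bishop et~al.(1975)]{bishop1975}
Y.~M.~M. Bishop, S.~E. Fienberg and P.~W. Holland (1975).
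\emph{Discrete Multivariate Analysis: Theory and Practice}. MIT Press.

\bibitem[Coons and Sullivant(2021)]{coons2021}
J.~I. Coons and S.~Sullivant (2021).
``Quasi-independence models with rational maximum likelihood estimator.''
\emph{Journal of Symbolic Computation} \textbf{104}, 917--941.

\bibitem[Goodman(1968)]{goodman1968}
L.~A. Goodman (1968).
``The analysis of cross-classified data: Independence, quasi-independence, and
interactions in contingency tables with or without missing entries.''
\emph{Journal of the American Statistical Association} \textbf{63},
1091--1131.

\bibitem[He and Yang(1998)]{he1998}
S.~He and G.~L. Yang (1998).
``Estimation of the truncation probability in the random truncation model.''
\emph{The Annals of Statistics} \textbf{26}, 1011--1027.

\bibitem[Keiding and Gill(1990)]{keiding1990}
N.~Keiding and R.~D. Gill (1990).
``Random truncation models and Markov processes.''
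\emph{The Annals of Statistics} \textbf{18}, 582--602.

\bibitem[Lautier et~al.(2021)]{lpy2021}
J.~P. Lautier, V.~Pozdnyakov and J.~Yan (2021).
``Estimating a discrete distribution subject to random left-truncation with an
application to structured finance.''
arXiv:2108.04854. Numbering refers to the version of November 2022.

\bibitem[Lautier et~al.(2022)]{lpy2022}
J.~P. Lautier, V.~Pozdnyakov and J.~Yan (2022).
``Pricing time-to-event contingent cash flows: A discrete-time survival
analysis approach.'' arXiv:2201.04981.

\bibitem[Lynden-Bell(1971)]{lynden1971}
D.~Lynden-Bell (1971).
``A method of allowing for known observational selection in small samples
applied to 3CR quasars.''
\emph{Monthly Notices of the Royal Astronomical Society} \textbf{155}, 95--118.

\bibitem[Mandel(2007)]{mandel2007}
M.~Mandel (2007).
``Nonparametric estimation of a distribution function under biased sampling and
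censoring.'' arXiv:0708.1061.

\bibitem[Stute and Wang(2008)]{stute2008}
W.~Stute and J.-L. Wang (2008).
``The central limit theorem under random truncation.''
\emph{Bernoulli} \textbf{14}, 604--622.

\bibitem[Wang(1991)]{wang1991}
M.-C. Wang (1991).
``Nonparametric estimation from cross-sectional survival data.''
\emph{Journal of the American Statistical Association} \textbf{86}, 130--143.

\bibitem[Woodroofe(1985)]{woodroofe1985}
M.~Woodroofe (1985).
``Estimating a distribution function with truncated data.''
\emph{The Annals of Statistics} \textbf{13}, 163--177.

\end{thebibliography}

\end{document}
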